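# Counting Aloud with Attention and LayerNorm: Generation Length and Threshold Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head that reports a count in one step pays for longer inputs with larger parameter norms or with more stored vectors. Language models use another read-out: they generate tokens and read them back. We ask how many generation steps a single head, with one fixed set of rational parameters, needs to write the count on inputs of length at most $L$. Without layer normalization, or with normalization before attention, the answer is $\Theta(L)$. With normalization after linear attention it is $\Theta(\sqrt L)$. With normalization after softmax attention it is $L^{2/(V+O(1))}$, where $V$ is the number of output symbols. Thus, for every $\epsilon>0$, one head with no feed-forward sublayer or positional encoding writes the binary digits of every count, interleaved with scratch tokens, in $O(L^\epsilon)$ steps. This needs both softmax and post-normalization, two components usually regarded as obstacles to counting. Normalization lets the read-out divide by a quantity that the model has written, and the transcendental softmax weights let few tokens set that quantity very precisely.

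## 1 Introduction

Shaffy, Dhakal, Shrestha and Ross (2026) determined what it costs one attention head to count spaces in inputs of length at most $L$. Under softmax attention, a regression read-out needs parameter norms that grow polynomially with $L$, when it works at all. A classification read-out keeps the norms bounded but stores one vector per count. With either read-out, no single softmax model counts at every length.

We keep their architecture and their task, and let the head generate its answer. A classification head over a fixed vocabulary chooses a token, the token joins the context, and the process repeats. Norms and storage are now independent of $L$, and the cost is the number of steps. We ask whether such a model can count at every length, and how the placement of layer normalization (LN) affects the number of steps.

We prove the following.

- One fixed model can write every count, under either attention rule and every placement of LN. With no LN or with pre-LN, the optimal number of steps is $\Theta(L)$, the same order as writing tally marks.

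- Linear attention with post-LN and rational parameters needs $\Theta(\sqrt L)$ steps. The saving comes from a curved decision boundary that compares the count with a square.

- Softmax attention with post-LN and rational parameters needs $L^{2/(V+O(1))}$ steps. Equivalently, $T$ steps support lengths up to $T^{V/2+O(1)}$. The construction uses a dimension independent of $V$ and logits accurate to $O(\log L)$ bits.

- All the lower bounds hold for any model that merely distinguishes consecutive counts. The same three rates therefore hold for Parity.

Generation thus changes which architecture counts best. Bare post-LN has the largest finite regression budget, but with softmax it is the fastest way to count aloud.

## 2 Related work

The closest work is Shaffy et al. (2026). We use their model, their device of setting attention scores through the direction that centering removes, and their observation that post-LN turns the representation into a normalized affine line. They also distinguish stored parameters, which have finitely many bits, from the attention weights derived from them. That distinction is what separates our two post-LN rates. Their read-outs make a single prediction.

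Jiang, Hahn, Zetzsche and Lin (2025) simulate counter machines with softmax transformers by generating one token per transition and recovering the counters from token counts. We borrow this idea and adapt it to a head with no feed-forward network. Their chain of thought for Parity has linear length, as does that of Kraus et al. (2026). Amiri et al. (2025) prove that linear length is necessary under unique hard attention. Without generation, one attention layer needs linearly many heads for Parity (Hsu, 2026; Rajaraman et al., 2026), although two layers with suitable positional encodings suffice (Chiang and Cholak, 2022). Blumer et al. (2026) study long-run generation by a single head without normalization. In deeper models, LN can implement equality tests (Merrill and Sabharwal, 2024), and attention can evaluate polynomial inequalities in token counts (Sälzer et al., 2025).

Our number-theoretic tools are classical. The construction uses Hermite's approximants to the exponential function, in the form given by Mahler (1932), together with rounding in a lattice basis (Babai, 1986). The lower bound uses a theorem of Baker (1965).

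We know of no earlier result on how the placement of normalization changes the generation length needed to count, and of no sublinear construction for a single fixed head.

## 3 Problem setup

An input of type $(n,m)$ consists of $n$ spaces $s$ and $m$ letters $\ell$, followed by a boundary symbol $\#$. The model also has a separate output alphabet $\Sigma$ of $V$ symbols, two of which are the digits $\mathtt 0$ and $\mathtt 1$.

**Model.** There is one attention head with $W_Q=W_K=W_V=I$. It has no feed-forward sublayer, residual connection or positional encoding. Each symbol $v$ has an embedding $e_v\in\mathbb R^d$. With $P=I-\mathbf 1\mathbf 1^\top/d$, bare normalization is $\mathrm{LN}_0(x)=\sqrt d\,Px/\|Px\|$, and learned normalization is $g\odot\mathrm{LN}_0(x)+\beta$. Let $z_v$ be the normalized embedding under pre-LN, and let $z_v=e_v$ otherwise.

Suppose the context contains $k_v$ copies of each symbol $v$ and ends in the symbol $q$, which serves as the query. Attention returns

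$$
h=\frac1Z\sum_v k_vK(q,v)\,z_v. \tag{1}
$$

For softmax attention, $K(q,v)=\exp(z_q^\top z_v/\sqrt d)$ and $Z=\sum_vk_vK(q,v)$. For linear attention, $K(q,v)=z_q^\top z_v/\sqrt d$ and $Z=1$. Let $\tilde h$ be the normalization of $h$ under post-LN, and let $\tilde h=h$ otherwise.

In one *step*, the model chooses the class $c\in\Sigma\cup\{\text{stop}\}$ with the largest logit $w_c^\top\tilde h+b_c$, breaking ties in a fixed order. Unless it chooses stop, it appends $c$ to the context. The sequence of choices is the *transcript*.

**Answers and cost.** A model *writes the count* if it stops on every input and the digits in its transcript, read in order, form the binary expansion of $n$. It *separates counts* if it stops on every input and its transcripts on $(n,0)$ and $(n+1,0)$ differ for every $n$. Our constructions write the count, while our lower bounds assume only separation. The cost $T(L)$ is the largest number of steps over inputs with $n+m\le L$.

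Digits may be interleaved with scratch tokens. This is unavoidable, since no model in this class can produce every binary numeral as an unbroken block (Appendix G).

**Why rational parameters.** We want a model that can be stored once and used at all lengths. We call a model *rational* if all its parameters are rational and $d$ is a perfect square, so that the scale $\sqrt d$ is rational too. Every floating-point checkpoint in such a dimension is rational. We evaluate the stored model in exact arithmetic.

## 4 Counting with generation

### 4.1 Counting without post-normalization

We begin with the models whose read-out sees $h$ directly. All proofs are in the appendices.

**Theorem 1 (No normalization and pre-normalization).** *Take either attention rule, with no LN or with bare or learned pre-LN. Every model that separates counts has $T(L)=\Omega(L)$. Some rational model writes the count with $T(L)=O(L)$.*

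Fix the tokens generated so far and let $n$ vary. Call a value of $n$ at which two logits cross a *threshold*. To separate $n$ from $n+1$, the model must at some step place a threshold between them.

After multiplication by $Z$, each logit is affine in the token counts. Each generated token therefore moves a threshold by a bounded amount, and reaching $n$ takes order $n$ tokens. The argument still applies if we add a residual connection and a ReLU network of any fixed size.

### 4.2 Post-normalization: the threshold becomes a ratio

**Theorem 2 (Linear attention with post-normalization).** *Under linear attention with bare or learned post-LN, every rational model that separates counts has $T(L)=\Omega(\sqrt L)$. Some rational model with bare post-LN writes the count with $T(L)=O(\sqrt L)$.*

**The cone.** Let $x$ be the centered numerator of (1). Multiplying a bare post-LN logit by $\|x\|$ gives $\sqrt d\,w_c^\top x+b_c\|x\|$, so a class bias gives the read-out access to the length of $x$.

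Suppose that one coordinate of $x$ is $n$, a second is $y$, and the squares of the rest sum to $Q>0$. Two classes can then compare $n+y$ with $\|x\|$, and

$$
n+y>\sqrt{n^2+y^2+Q}\quad\Longleftrightarrow\quad 2ny>Q. \tag{2}
$$

The decision boundary is a circular cone that contains the direction of the space embedding. Its threshold is $Q/(2y)$.

After $T$ tokens, $Q$ can be of order $T^2$, which explains the square root. To do better, the model would have to make $y$ small but nonzero. Rational linear attention cannot, because its weights have a fixed common denominator.

### 4.3 Softmax: the denominator becomes small

Softmax turns the rational scores $1,\dots,r$ into the weights $\mathrm e,\dots,\mathrm e^r$, which removes this restriction.

**Theorem 3 (Softmax attention with post-normalization).** *There are absolute constants $V_0$ and $d_0$ such that the following hold under softmax attention.*

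*(a) For every $V>V_0$, some rational model with bare post-LN, dimension $d_0$ and $V$ output symbols writes the count with*
$$T(L)\le L^{2/(V-V_0)+o(1)}.$$

*(b) Every rational model with bare or learned post-LN and $V$ output symbols that separates counts has*
$$T(L)\ge L^{2/(V+2)-o(1)}.$$

*(c) With arbitrary real parameters, every post-LN model that separates counts has $T(L)=\Omega(L^{1/V})$. This part also holds for linear attention.*

**Why each symbol is worth half a power.** Reserve $r+1$ output symbols that add $-1,\mathrm e,\dots,\mathrm e^r$ to $y$. With about $T$ of these tokens, the model can move $y$ by a prescribed amount with error about $T^{-r}$. It then uses (2) to bisect toward $y=Q/(2n)$, keeping $Q=n^{o(1)}$. The targets for $n$ and $n+1$ differ by about $n^{-2}$, so the model needs $T^r\approx n^2$.

The same factor of two limits every rational model. In $T$ steps the model can reach at most $T^V$ count vectors, and it needs order $L$ different thresholds between $L/2$ and $L$. Such a threshold requires a denominator of size $O(T^2/L)$. Baker's theorem keeps the denominators from clustering near zero, so at most $T^{V+2+o(1)}/L$ count vectors qualify. Hence $L^2\le T^{V+2+o(1)}$.

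**Why the control needs few symbols.** The model cannot store $n$ in a counter, which would itself take $n$ tokens. Spreading $n$ over many counters would enlarge the vocabulary and lose the constant $2$. Our construction keeps only $O(\log\log n)$ bits of working memory and repeats the bisection whenever it needs another bit of the result.

### 4.4 The read-outs, compared

**Table 1.** Costs for rational models that generate their answer, beside the regression norm budgets of Shaffy et al. (2026) at fixed dimension.

| Model | Regression budget | Steps $T(L)$ | Length supported by $T$ steps |
|---|---|---|---|
| Linear, no LN or bare pre-LN | $\Theta(1)$ | $\Theta(L)$ | $\Theta(T)$ |
| Softmax, no LN | $\Theta(L)$ | $\Theta(L)$ | $\Theta(T)$ |
| Softmax, bare pre-LN | infinite beyond a cap | $\Theta(L)$ | $\Theta(T)$ |
| Linear, bare post-LN | $\Theta(L^{3/2})$ | $\Theta(\sqrt L)$ | $\Theta(T^2)$ |
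| Softmax, bare post-LN | $\Theta(L^{3/2})$ | $L^{2/(V+O(1))}$ | $T^{V/2+O(1)}$ |

Generation removes the cap of bare pre-LN. It also separates the two attention rules under post-LN, where their regression budgets agree. A learned gain, which halves the post-LN regression exponent, changes none of the listed generation rates.

## 5 Conclusion

One attention head with fixed parameters can count at every length if it may generate its answer. The number of steps depends on where the head can place a threshold. Without post-LN, thresholds are affine in the generated token counts. With post-LN, they can be ratios of a quadratic to an affine function, and softmax lets the denominator become very small.

**Implications for length generalization.** Consider a head without post-LN that has been trained to answer in $o(L)$ steps. By Theorem 1, it cannot remain both that fast and correct at all lengths, however large its parameters are. A softmax head with post-LN can, for any prescribed positive power of $L$.

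**Limitations.** These are asymptotic expressivity results with large constants, and we report no experiments. We have not optimized $V_0$, so the exact exponent for a given $V$ remains open. For irrational parameters, our upper and lower exponents differ by a factor of about two. We take the stability constant of LN to be zero. Finally, sublinear generation requires an exact equality among the parameters (Lemma 2), and we do not claim that training finds it.

## A Conventions and scope

Implicit constants may depend on the model, including $V$, but never on $n$, $m$ or $L$. Normalization must be defined at every step the model takes. We write $\mathrm e$ for Euler's number.

Besides Lagrange's four-square theorem and standard universal simulation, we use three published results.

**Fact 1 (Baker, 1965).** Let $\rho_1,\dots,\rho_j$ be distinct rationals and let $\epsilon>0$. There is $\kappa>0$ such that every nonzero $a\in\mathbb Z^j$ satisfies
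$$\Big|\sum_i a_i\mathrm e^{\rho_i}\Big|\ge\kappa\,\|a\|_\infty^{-(j-1)-\epsilon}.$$

**Fact 2 (see Hesse et al., 2002).** Comparison, iterated addition, iterated multiplication and division with remainder of binary integers are computable in logarithmic space. Hence, for any fixed composition of these operations on inputs of $p^{O(1)}$ bits, each output bit is computable in $O(\log p)$ space and $p^{O(1)}$ time, given read access to the input bits.

**Fact 3 (Warren, 1968; Pollack and Roy, 1993).** For fixed $D$, a list of $N$ real polynomials of degree at most two in $D$ variables realizes $O(N^D)$ sign patterns in $\{-,0,+\}^N$.

## B A simulation lemma

A *program* is a finite list of instructions, each of which names its successors. It acts on registers $X_0,\dots,X_\nu\in\mathbb N_0$ and an accumulator $y\in\mathbb R$. Initially $X_0=n$, $y=2$, and the other registers hold fixed constants.

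Given $r\ge1$, put $\theta_0=-1$ and $\theta_i=\mathrm e^i$ for $1\le i\le r$. The instructions are as follows.

- INC $j$ increments $X_j$.
- TEST $j$ takes one branch if $X_j=0$. Otherwise it decrements $X_j$ and takes the other branch.
- PRINT0 and PRINT1 print a digit, and HALT stops.
- COMPARE branches on whether $2X_0y>Q$, where $Q=1+\sum_{j\ge1}X_j^2$.
- ADD adds $\theta_{X_1}$ to $y$.

We assume that PRINT0, PRINT1, HALT and ADD each occur at most once. This costs a constant factor in time: keep a return address in an extra register and clear it on return.

A run is *admissible* if it halts, $y\le6$ throughout, and no COMPARE meets equality. If the program contains ADD, we also require $X_1\le r$ throughout. A *move* is a branch out of an instruction. TEST and COMPARE have two moves, HALT has none, and every other instruction has one.

**Lemma 1 (Simulation).** *Suppose the run is admissible for every $n$. In each case below there is a rational model that, on every input $(n,m)$, emits the digits printed by the program and takes at most four steps per executed instruction.*

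*(a) Softmax attention with bare post-LN. Here $V$ is the number of moves plus $r+2$, and $d$ depends only on the numbers of instructions and registers.*

*(b) Linear attention with bare post-LN, if the program has no ADD.*

*(c) Either attention rule with no LN or bare pre-LN, if the program has neither ADD nor COMPARE.*

*Proof.* We treat (a) and (b) together and then adapt the argument to (c).

**Symbols.** The output symbols are the moves, a *tick* $\tau$, and, in case (a), the *addends* $\mathtt a_0,\dots,\mathtt a_r$. The two PRINT moves are the digits.

Take $d$ to be a large enough power of four. The normalized rows of the Sylvester–Hadamard matrix form an orthonormal basis with binary rational entries, and one of them is $u_*=\mathbf 1/\sqrt d$. Among the others choose a vector $u_j$ for each register, a vector $f_\iota$ for each instruction $\iota$, and two more vectors $u_y,u_\varphi$.

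Give each symbol $v\ne\ell$ a vector $x_v$ and two integers $\varphi_v,\rho_v$:

| Symbol $v$ | $x_v$ | $\varphi_v$ | $\rho_v$ |
|---|---|---|---|
| $s$ | $u_0$ | $0$ | $0$ |
| $\#$ | $f_{\rm start}+2u_y+\sum_{j\ge1}X_j^{\rm init}u_j$ | $1$ | $0$ |
| move $\iota\to\iota'$ with register changes $\Delta_j$ | $f_{\iota'}-f_\iota+\sum_j\Delta_ju_j$ | $2$ for ADD, otherwise $1$ | $0$ |
| $\mathtt a_0$ | $-u_y$ | $0$ | $0$ |
| $\mathtt a_i$ with $i\ge1$ | $u_y$ | $0$ | $i$ |
| $\tau$ | $0$ | $-1$ | $0$ |

**Attention weights.** For a large integer $D$, set $e_\ell=0$ and

$$
e_v=x_v+D\varphi_vu_\varphi+\big(1+(\varphi_v+1)D^2+\sqrt d\,\rho_v\big)u_*.
$$

Letters contribute nothing to the numerator of (1), so we omit them below. We have $e_\tau=u_*-Du_\varphi$, and therefore
$$e_\tau^\top e_v=1+D^2+\sqrt d\,\rho_v.$$
For $q,v\ne\tau$ we have $e_q^\top e_v\ge D^4+x_q^\top x_v$.

Put $W(q,v)=K(q,v)/K(q,\tau)$, noting that the denominator is positive. For large $D$, in both cases (a) and (b),

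$$
W(\tau,v)=\mathrm e^{\rho_v},\qquad W(q,v)\ge2\quad(q,v\ne\tau). \tag{3}
$$

The vector $Ph$ is a positive multiple of $x=\sum_vk_vW(q,v)Pe_v$. Write $X_j$, $y$, $I_\iota$ and $D\varphi$ for the coordinates of $x$ along $u_j$, $u_y$, $f_\iota$ and $u_\varphi$.

**Read-out.** A logit multiplied by $\|x\|$ can be any linear form in $x$ plus any multiple of $\|x\|$. We choose these scaled logits as follows, where $\iota$ is the instruction to which the class belongs. Stop belongs to HALT and the addends belong to ADD. If there is no ADD, we read its coordinate $I_\iota$ as zero and give the addends logit zero.

| Class | Scaled logit |
|---|---|
| stop; move of INC or PRINT; nonzero branch of TEST; "no" branch of COMPARE | $8I_\iota$ |
| zero branch of TEST $j$ | $9I_\iota-2X_j$ |
| "yes" branch of COMPARE | $8I_\iota+X_0+y-\lVert x\rVert$ |
| $\mathtt a_i$ | $8I_\iota+\eta(2iX_1-i^2I_\iota)$ |
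| move of ADD | $-10\varphi$ |
| $\tau$ | $M\varphi$ |

Here $\eta\le1/(2r^2)$ is a power of two, and $M$ is a large integer chosen below.

We prove the following invariant by induction. The transcript alternates between ticks and other symbols, starting with a tick. After each tick, $x$ records the configuration of the program: its coordinates are the registers, the accumulator and the indicator of the current instruction, and $\varphi=0$. The one exception is the tick after an addend. There $y$ has been updated, the instruction is still ADD, and $\varphi=-1$.

**When the query is not a tick.** The context contains $2k_\tau$ generated tokens. Put $t=\max\{1,k_\tau\}$. The invariant gives $\sum_{v\ne\tau}k_v\varphi_v\ge t$, so (3) gives $\varphi\ge2t-k_\tau\ge t$.

Every coordinate except $X_0$ is $O(t)$, and $X_0\ge-O(t)$, uniformly in $n$. The coordinate $X_0$ enters the logits only through $-2X_0$ and through $X_0-\|x\|\le0$. Every scaled logit other than that of $\tau$ is therefore at most $\kappa t$, with $\kappa$ independent of $M$. For $M\ge\kappa+1$ the tick wins.

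By (3), once this tick is the query, the preceding symbol $v$ contributes exactly $\mathrm e^{\rho_v}Pe_v$ to $x$. This makes the required change to the configuration. Together with the tick, it changes $\varphi$ by $\varphi_v-1$.

**When the query is a tick.** Suppose first that $\varphi=0$. Every class that does not belong to the current instruction has scaled logit at most $6$, since $X_0+y-\|x\|\le y\le6$ and $2\eta iX_1\le1$. Some class of the current instruction has scaled logit at least $8$. It remains to check the instructions that have several classes.

- At TEST $j$, the scaled logits are $9-2X_j$ and $8$, so the correct branch wins.
- At COMPARE, $\|x\|^2=X_0^2+y^2+Q$, so the correct branch wins by (2). Admissibility excludes a tie.
- At ADD, the addend $\mathtt a_i$ has scaled logit $8+\eta(X_1^2-(X_1-i)^2)$, so $\mathtt a_{X_1}$ wins.

If $\varphi=-1$, the move of ADD has scaled logit $10$ and every other class has at most $9$. That move and the next tick restore $\varphi=0$. This completes the induction.

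At every step either $\varphi>0$ or some $I_\iota=1$, so normalization is defined. All parameters are binary rationals. This proves (a) and (b).

**Case (c).** Choose centered Hadamard basis vectors $g_1,g_2,g_3$, and one further vector $g_v$ for each symbol, including $\ell$. Set
$$e_\tau=g_1+g_3+g_\tau,\qquad e_v=g_1+g_2+g_v\quad(v\ne\tau).$$
Bare pre-LN multiplies all these embeddings by the same positive number. For $q,v\ne\tau$, the inner products are $e_\tau^\top e_\tau=3$, $e_\tau^\top e_v=1$ and $e_q^\top e_v\ge2$. Under either rule there are therefore constants $0<W_0<1<W_1$ with $W(\tau,v)=W_0$ and $W(q,v)\ge W_1$.

The coordinate of $h$ along $g_v$ is $k_vW(q,v)$, up to a positive factor common to all $v$. Up to that factor, a read-out with zero biases can realize any linear form in
$$\sum_{v\ne\ell}k_vW(q,v)(x_v+\varphi_vu_\varphi).$$
Let $\varphi$ now be the $u_\varphi$ coordinate of this vector, and use the same table of logits. All the rows that remain are linear.

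When the query is a tick, the coordinates are $W_0$ times the configuration and $\varphi=(W_0-1)k_\tau<0$, so the correct class wins. Otherwise $\varphi\ge W_1(k_\tau+1)-k_\tau\ge(W_1-1)t$, and the tick wins for large $M$ as before. ∎

## C Proof of Theorem 1

**Lower bound.** Take $m=0$ and a fixed generated prefix of fewer than $T$ tokens. Let $\psi$ be an affine function of $h$. By (1),
$$Z\psi(h)=\alpha n+\lambda,$$
where $\alpha$ depends only on $\psi$ and the query, while $\lambda=O(T)$ does not depend on $n$. Whether or not $\alpha$ vanishes, the sign of $\psi(h)$ is the same for all $n>\kappa T$, for a suitable constant $\kappa$.

The next choice is determined by the query and the signs of finitely many such functions, so one $\kappa$ serves for all of them. By induction, the first $T$ choices agree for all $n>\kappa T$.

If $L>\kappa T(L)$, the inputs $(L,0)$ and $(L+1,0)$ would have the same transcript. Hence $T(L)\ge L/\kappa$.

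With a residual connection and a ReLU network, the logits for each query are piecewise affine in $h$, with finitely many polyhedral pieces. The same proof applies.

**Upper bound.** If $n=0$, print $\mathtt 0$. Otherwise set a register $Y$ to $1$. While $X_0>0$, replace $Y$ by $2Y+(X_0\bmod2)$ and $X_0$ by $\lfloor X_0/2\rfloor$. Then, while $Y>1$, print $Y\bmod 2$ and replace $Y$ by $\lfloor Y/2\rfloor$.

This prints $n$ with its most significant digit first. Each doubling or halving takes a number of instructions linear in its operand, and the operands sum to $O(n)$. Lemma 1(c) gives the model. Learned LN includes bare LN as a special case. ∎

## D A threshold lemma

Consider any post-LN model on inputs with $m=0$. Fix a query $q$, two classes $c,c'$, and the vector $k\in\mathbb N_0^V$ of generated token counts. The centered numerator of (1) is $A+nC$, where

$$
C=K(q,s)Pe_s,\qquad A=\sum_{v\in\Sigma\cup\{\#\}}k_vK(q,v)Pe_v,\qquad k_\#=1.
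$$

The logit of $c$ minus the logit of $c'$ is

$$
F(n)=\frac{\omega^\top(A+nC)}{\|A+nC\|}+b,
$$

with $\omega=\sqrt d\,g\odot(w_c-w_{c'})$ and $b=(w_c-w_{c'})^\top\beta+b_c-b_{c'}$. Define the symmetric bilinear form
$$\langle x,x'\rangle=(\omega^\top x)(\omega^\top x')-b^2x^\top x'.$$
Then $\langle C,A\rangle=K(q,s)\Lambda(k)$, where

$$
\Lambda(k)=\sum_{v\in\Sigma\cup\{\#\}}k_vK(q,v)\mu_v,\qquad\mu_v=\langle Pe_s,Pe_v\rangle. \tag{4}
$$

In a rational model every $\mu_v$ is rational.

**Lemma 2 (Distant thresholds).** *For every post-LN model that separates counts, there are constants $\kappa_1,\kappa_2$ with the following property. Suppose the model stops within $T$ steps on $(n,0)$, and $n>\kappa_1T$. Then there are $q,c,c'$ and $k\in\{0,\dots,T-1\}^V$ such that $C\neq0$, $\langle C,C\rangle=0$, and*

$$
0<|\Lambda(k)|\le\frac{\kappa_2T^2}{n},\qquad -\frac{\langle A,A\rangle}{2\langle C,A\rangle}\in[n,n+1]. \tag{5}
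$$

*Proof.* Consider the first step at which the transcripts on $(n,0)$ and $(n+1,0)$ differ. Let $q,k$ describe their common prefix, and let $c,c'$ be their respective choices. Then $F(n)\ge0\ge F(n+1)$. The two values cannot both vanish, because ties are broken in a fixed order. Thus $F(n)\ne F(n+1)$, and in particular $C\ne0$.

There are finitely many triples $(q,c,c')$, and $\|A\|=O(T)$. For large $\kappa_1$, the vector $A+zC$ is therefore nonzero for all $z\in[n,n+1]$. So $F$ is continuous on this interval and has a zero $z^*$ in it. This zero is a root of
$$
\langle A+zC,A+zC\rangle=\langle C,C\rangle z^2+2\langle C,A\rangle z+\langle A,A\rangle.
$$
The last two coefficients are $O(T)$ and $O(T^2)$. If $\langle C,C\rangle\ne0$, every root is $O(T)$, which is impossible for large $\kappa_1$. Hence $\langle C,C\rangle=0$.

If also $\langle C,A\rangle=0$, the polynomial vanishes identically. Then $F-b$ takes only the values $\pm b$ on $[n,n+1]$, so $F$ is constant there by continuity. This contradicts $F(n)\ne F(n+1)$.

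Therefore $z^*=-\langle A,A\rangle/(2\langle C,A\rangle)$. Since $z^*\ge n$ and $\langle A,A\rangle=O(T^2)$, this gives (5). ∎

## E Proof of Theorem 2

**Lower bound.** Under rational linear attention, the finitely many coefficients $K(q,v)\mu_v$ in (4) have a common denominator. Nonzero values of $\Lambda$ are therefore bounded away from zero. Lemma 2 with $n=L$ gives $L=O(T(L)^2)$.

**Upper bound.** We give a program without ADD, so $y=2$ throughout. At every COMPARE, three registers hold even numbers $2a,2b,2c$, and all other registers except $X_0$ are zero. The test is then $4X_0>1+4(a^2+b^2+c^2)$. It never meets equality, and it is equivalent to
$$X_0>a^2+b^2+c^2.$$

Handle $n=0$ by TEST. For $n\ge1$, start from $a=b=c=0$ and proceed in four stages.

1. Find the largest $a$ with $n>a^2$ by increasing $a$ one unit at a time. Then $1\le n-a^2\le2a+1$. This takes $O(\sqrt n)$ instructions.

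2. In the same way, find the largest $b$ with $n>a^2+b^2$. Then $1\le n-a^2-b^2\le2b+1=O(n^{1/4})$.

3. For $c=1,2,\dots$, keep $X_0=n+c^2-c$, by adding $2c$ to $X_0$ when $c$ increases to $c+1$. The test now reads $n-a^2-b^2>c$, so it first fails at $c=n-a^2-b^2$. This takes $O(c^2)=O(\sqrt n)$ instructions.

4. Compute $a'=b^2+c$, so that $n=a^2+a'$ with $a,a'=O(\sqrt n)$. By repeated doubling, find the least power of two $R\ge2$ with $R^4>a+a'$. Split $a$ and $a'$ into four base-$R$ digits each by repeated division. All this takes $O(\sqrt n)$ instructions.

Schoolbook arithmetic now gives the at most eight base-$R$ digits of $a^2+a'$. It uses a bounded number of operations, each taking $O(R^2)=O(n^{1/4})$ instructions. Print each digit as $\log_2R$ bits by the halving method of Appendix C, omitting the leading zeros of the whole numeral.

The total is $O(\sqrt n)$ instructions, and Lemma 1(b) gives the model. ∎

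## F Proof of Theorem 3

### F.1 Lower bounds

Let $T=T(L)$. If $L/2\le\kappa_1T$, both bounds already hold at this $L$. Otherwise Lemma 2 assigns a tuple $(q,c,c',k)$ to each integer $n\in[L/2,L]$. By the second part of (5), each tuple serves at most two values of $n$. Thus at least $L/4$ distinct tuples satisfy

$$
0<|\Lambda(k)|\le\delta,\qquad\delta=2\kappa_2T^2/L. \tag{6}
$$

There are only $O(T^V)$ tuples in all, which proves (c).

For (b), fix $(q,c,c')$ and $\epsilon>0$. Group the symbols $v\in\Sigma\cup\{\#\}$ with $\mu_v\ne0$ according to their scores against $q$. If there are no such symbols, (6) has no solutions. Otherwise let $\rho_1,\dots,\rho_j$ be the distinct scores, which are rational. Then
$$\Lambda(k)=\sum_{i=1}^ja_i(k)\,\mathrm e^{\rho_i},$$
where $a_i(k)$ is the sum of $\mu_vk_v$ over group $i$.

At least $j-1$ groups contain a symbol of $\Sigma$. In each such group, one count is determined by $a_i$ and the other counts. Each vector $a=(a_1,\dots,a_j)$ therefore arises from at most $T^{V-j+1}$ vectors $k$.

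The numbers $a_i(k)$ are $O(T)$ and have a fixed common denominator. Apply Fact 1 to the vectors $a$ and to their differences. It shows that distinct nonzero vectors $a$ give values of $\Lambda$ at distance $\Omega(T^{-(j-1)-\epsilon})$ from zero and from one another. So $O(\delta T^{j-1+\epsilon})$ vectors $a$, and hence $O(\delta T^{V+\epsilon})$ vectors $k$, satisfy (6).

Summing over $(q,c,c')$ gives $L=O(T^{V+2+\epsilon}/L)$. Since $\epsilon$ is arbitrary, (b) follows.

### F.2 Moving the accumulator precisely

Fix $r\ge1$ for the rest of this appendix.

**Lemma 3 (Short sums of exponentials).** *Let $p\ge2$, let $\delta=2^{-p}/(p+1)$, and let $\xi\in\{\pm1,\pm2^{-1},\dots,\pm2^{-p}\}$. There are positive integers $k_0,\dots,k_r\le2^{p/r+o(p)}$ with*
$$\Big|\sum_{i=0}^rk_i\theta_i-\xi\Big|\le\delta.$$
*The bound on $k_i$ is uniform in $\xi$, and each bit of each $k_i$ is computable in $O(\log p)$ space and $p^{O(1)}$ time.*

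*Proof.* **Hermite's forms.** For $N\ge1$ and $0\le i,j\le r$, put $N_{ji}=N+\mathbb 1[i=j]$ and $M=(r+1)N$. Let $R_j(z)$ be the sum of the residues in $\zeta$ of $\mathrm e^{z\zeta}\prod_i(\zeta-i)^{-N_{ji}}$. Then

$$
R_j(z)=\sum_{i=0}^rA_{ji}(z)\,\mathrm e^{iz},\qquad A_{ji}(z)=[u^{N_{ji}-1}]\ \mathrm e^{zu}\prod_{l\ne i}(i-l+u)^{-N_{jl}}. \tag{7}
$$

The polynomial $A_{ji}$ has degree exactly $N_{ji}-1$. Also, $R_j(z)$ is a divided difference of order $M$ of $\zeta\mapsto\mathrm e^{z\zeta}$, with nodes in $[0,r]$. Hence $R_j(z)=O(z^M)$ at $z=0$, and $0<R_j(1)\le\mathrm e^r/M!$.

The determinant of $(A_{ji}(z))$ has degree exactly $M$, because its diagonal entries have degree $N$ and its other entries have degree $N-1$. Adding $\mathrm e^{iz}$ times column $i$ to column $0$, for each $i\geq1$, turns that column into $(R_j(z))_j$. So the determinant vanishes to order at least $M$ at zero. It is therefore a nonzero multiple of $z^M$, and $(A_{ji}(1))$ is invertible.

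Consider the product over $l\ne i$ in (7). Cauchy's estimate on $|u|=1/2$ bounds its coefficients up to order $N$ by $2^{M+1}$. By the binomial series, their denominators divide $(r!)^{M+1}$. Thus the vectors
$$B_j=N!\,(r!)^{M+1}\big(A_{j0}(1),\dots,A_{jr}(1)\big),\qquad 0\le j\le r,$$
are linearly independent integer vectors. Put $E=(1,\mathrm e,\dots,\mathrm e^r)$. Since $M!\ge(N!)^{r+1}$, there is an integer $\Gamma$, depending only on $r$, such that

$$
\|B_j\|_\infty\le\Gamma^NN!,\qquad|B_j^\top E|\le\Gamma^N/(N!)^r. \tag{8}
$$

**Rounding.** Take the least $N$ with $(r+1)\Gamma^N/(N!)^r\le\delta/2$. Then $N=O(p/\log p)$, and minimality gives $N!\le N\big(2(r+1)\Gamma^N/\delta\big)^{1/r}$. Hence
$$H:=(r+1)\Gamma^NN!+1\le2^{p/r+o(p)}.$$

Truncating Taylor series after $O(p)$ terms gives a rational $\tilde S\ge2$ within $\delta/(2H)$ of $\mathrm e+\dots+\mathrm e^r$. The rational vector $k^*=(\xi-H\tilde S,H,\dots,H)$ then satisfies $|E^\top k^*-\xi|\le\delta/2$.

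Write $k^*=\sum_j\lambda_jB_j$ and set $k'=\sum_j\lfloor\lambda_j\rfloor B_j$. By (8),
$$\|k'-k^*\|_\infty\le H-1,\qquad|E^\top k'-\xi|\le\delta.$$
It follows that $1\le k'_i\le2H$ for $i\ge1$, and $H\le-k'_0=O(H)$. Take $k_0=-k_0'$ and $k_i=k'_i$ for $i\ge1$.

**Space.** Expanding (7) expresses $A_{ji}(1)$ as a sum of $N^{O(1)}$ quotients of factorials and powers. The coefficients $\lambda_j$ come from Cramer's rule for a matrix of fixed size. The integer $N$ is found by trying $1,2,\dots$ in turn. All these computations are fixed compositions of the operations in Fact 2. ∎

### F.3 One program for every vocabulary size

A *controller* is a Turing machine that can print digits, halt, and issue two further commands, with arguments written in binary on its tape:

- $\mathrm{add}(i,b)$, for $0\le i\le r$ and $b\geq0$, adds $2^b\theta_i$ to $y$.
- $\mathrm{compare}(\sigma)$ reports whether $ny>2^\sigma$.

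**Lemma 4 (Universal program).** *There is one program, independent of $r$, that runs any controller whose description and input are supplied in its initial registers. For each controller there is a constant $\kappa$, independent of its input, with the following property. If the controller has used $S\ge1$ tape cells, its next step takes at most $2^{\kappa S}$ instructions. The command $\mathrm{add}(i,b)$ takes at most $\kappa2^b$ further instructions. If $\sigma\ge\kappa S$, the command $\mathrm{compare}(\sigma)$ is answered correctly in at most $2^{\kappa\sigma}$ further instructions.*

*Proof.* A fixed universal Turing machine simulates the controller in space $O(S)$, with $O(S^{O(1)})$ steps per simulated step. Following Minsky (1967), store the two halves of its tape as numbers $Y_1,Y_2$ in a fixed base, and store its state in the program counter. Each step, and the extraction of the arguments of a command, takes $2^{O(S)}$ instructions.

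For $\mathrm{add}(i,b)$, set $X_1=i$, compute $2^b$ by doubling, execute ADD that many times, and clear $X_1$. The register $X_1$ has no other use.

For $\mathrm{compare}(\sigma)$, note that $2^{\sigma+1}-1-Y_1^2-Y_2^2\ge0$ when $\sigma\ge\kappa S$ and $\kappa$ is large. By Lagrange's theorem this number is a sum of four squares. Find their roots by exhaustive search, in $2^{O(\sigma)}$ instructions, and leave them in four registers. Clear every other register except $X_0,Y_1,Y_2$.

Now $Q=2^{\sigma+1}$, so COMPARE tests $ny>2^\sigma$. Afterwards clear the four registers. ∎

### F.4 The counting algorithm

The controller receives an integer $p_0$ in binary and works in phases $p=p_0,p_0+1,\dots$. Put $\sigma=\sigma(p)=\lceil\sqrt p\,\rceil$ and $\delta=2^{-p}/(p+1)$. We maintain the following conditions at the start of each phase:

$$
n\ge2^{\sigma+1},\qquad-1\le y\le2. \tag{9}
$$

To make them hold initially, we prefix the program of Lemma 4 with a comparison of $X_0$ against a register initialized to $n_0=2^{\sigma(p_0)+1}$. This uses only INC and TEST, takes $O(n_0)$ instructions, restores $X_0$ and clears that register. If $n<n_0$, we run the program of Appendix C, leaving $X_1$ unused. Otherwise we start the controller. The resulting program $U$ does not depend on $r$ or $p_0$.

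**Nudging.** To *nudge* by $\xi$, the controller computes the bits of the integers $k_i$ of Lemma 3 one at a time. It issues $\mathrm{add}(i,b)$ whenever bit $b$ of $k_i$ is one. This changes $y$ by $\xi$, up to an error of at most $\delta$.

The controller treats $i=0$ first. During a nudge, $y$ therefore never exceeds the larger of its initial and final values.

**Seeking.** Let $\sigma'\in\{\sigma,\sigma+1\}$ and $y^*=2^{\sigma'}/n\in(0,1]$. To *seek* $y^*$, the controller runs rounds $j=0,\dots,p$. In round $j$ it calls $\mathrm{compare}(\sigma')$, then nudges by $-2^{-j}$ if $y>y^*$ and by $2^{-j}$ otherwise.

Suppose $y\in[-1,2]$ at the start. By induction, $|y-y^*|\le2^{1-j}+j\delta$ before round $j$. Thus $y\le4$ throughout. At the end $|y-y^*|\le2^{1-p}$, so again $y\in[-1,2]$.

**Measuring.** A *measurement* seeks $2^\sigma/n$ and then seeks $2^{\sigma+1}/n$. Let $\varepsilon_0,\dots,\varepsilon_p\in\{\pm1\}$ be the directions of the nudges in the second seek, and put
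$$Y=\sum_{j=0}^p\varepsilon_j2^{p-j},\qquad G=2^{p+\sigma}.$$
The second seek moves $y$ by an amount that is within $2^{-p}$ of $2^{-p}Y$, and within $2^{2-p}$ of $2^\sigma/n$. Hence

$$
|Y-G/n|\le5. \tag{10}
$$

**Deciding.** Let $Y$ be the result of the first measurement of the phase. Suppose $Y>0$ and $Y^2\ge64G$. Then $Y\ge10$, so (10) gives $n\le2G/Y$. Using (10) again,
$$\Big|\frac GY-n\Big|\le\frac{5n}{Y}\le\frac{10G}{Y^2}<\frac12.$$
The controller prints the integer nearest to $G/Y$, which is $n$, and halts.

Otherwise $G/n\le8\sqrt G+5\le16\sqrt G$, and so

$$
n\ge2^{p/2-4}. \tag{11}
$$

In this case the controller proceeds to phase $p+1$.

**Reading $Y$ without storing it.** Write $Y=2J-(2^{p+1}-1)$, where $J$ has binary digits $(1+\varepsilon_j)/2$. The controller stores only $J\bmod16$. To read bit $i\ge4$ of $J$, it makes a fresh measurement, which produces the digits of some integer $J'$ one at a time. By (10), $|J-J'|\le5$.

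As these digits pass, the controller records:

- the residue $J'\bmod16$;
- bit $i$ of $J'$;
- whether bits $4,\dots,i-1$ of $J'$ are all ones, and whether they are all zeros.

The two residues determine $J-J'$, and hence the carry or borrow into position $4$ when $J-J'$ is added to $J'$. The two flags tell whether that carry or borrow reaches position $i$. This determines bit $i$ of $J$.

The controller thus has read access to the same integer $J$ throughout the phase. By Fact 2, it can make the decision above and print the answer with $p^{O(1)}$ measurements. The outer computation, a measurement and a nudge each use $O(\log p)$ cells. So $S\le\kappa'\log p$ in phase $p$, where $\kappa'$ depends only on $r$.

**Choice of $p_0$.** The description of the controller does not depend on $p_0$, so neither do $\kappa$ and $\kappa'$. Choose $p_0$ such that every $p\ge p_0$ satisfies
$$\sigma(p)\ge\kappa\kappa'\log p,\qquad p/2-4\ge\sigma(p+1)+1.$$
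The first inequality makes every compare command valid in Lemma 4. The second, together with (11), preserves (9). By (11), the controller halts in a phase
$$p\le\max\{p_0,\ 2\log_2n+9\}.$$

**Admissibility and cost.** We have shown that $y\le4$, and $X_1\le r$ by construction. At the first comparison $ny=2n>2^\sigma$. At every later comparison $y$ is a nonconstant integer polynomial in $\mathrm e$, and is therefore irrational. So no COMPARE meets equality, and the run is admissible.

Phase $p$ consists of $p^{O(1)}$ controller steps. By Lemmas 3 and 4, each takes at most
$$p^{O(1)}+2^{O(\sqrt p)}+2^{p/r+o(p)}$$
instructions. Summing over the phases gives at most $n^{2/r+o(1)}$ instructions.

Finally, apply Lemma 1(a) to $U$. Let $V_0$ be its number of moves plus two, and let $d_0$ be the resulting dimension. Taking $r=V-V_0$ proves (a). ∎

## G Margins and answer format

**Proposition 1 (Logarithmic precision).** *In the model of Theorem 3(a), every winning logit on an input $(n,m)$ exceeds all other logits by at least $(n+2)^{-O(1)}$. Logits accurate to $O(\log L)$ binary places therefore give the same transcripts on all inputs of length at most $L$.*

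*Proof.* In the proof of Lemma 1, the winning scaled logit leads by at least $\min\{1,\eta\}$, except possibly between the two branches of a COMPARE. There the gap is
$$\big|X_0+y-\|x\|\big|\ge\frac{|2X_0y-Q|}{|X_0+y|+\|x\|}\ge\frac{|2X_0y-Q|}{3\|x\|}.$$
The numerator is the absolute value of a nonzero integer combination of $1,\mathrm e,\dots,\mathrm e^r$, with coefficients of size at most $(n+2)^{O(1)}$. By Fact 1 it is at least $(n+2)^{-O(1)}$.

The actual logits are the scaled logits divided by $\|x\|$, and $\|x\|\le(n+2)^{O(1)}$. ∎

**Proposition 2 (No unbroken numerals).** *For any model of Section 3, with real parameters, the number of different blocks of $t$ consecutive tokens that occur in its transcripts is $O(t^{V(V+2)})$. For large $t$, most binary numerals of length $t$ therefore never occur as a block.*

*Proof.* Describe the context before a block by its last symbol and the vector $k\in\mathbb R^{V+2}$ of its space, letter and generated token counts. The block is determined by that last symbol and by the signs of the pairwise logit differences, taken over all queries and all additions $k'\in\{0,\dots,t\}^V$ to the generated counts.

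Without post-LN, each such sign is the sign of an affine function of $k$. With post-LN, wherever normalization is defined, it is the sign of $\omega^\top x+b\|x\|$ with $x$ affine in $k$. This sign is determined by the signs of $\omega^\top x$ and $(\omega^\top x)^2-b^2\|x\|^2$.

In both cases the block is determined by the last symbol and the signs of $O(t^V)$ polynomials of degree at most two in $V+2$ variables. Fact 3 gives the stated bound, while there are $2^{t-1}$ binary numerals of length $t$. ∎
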